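\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\fp}{\mathrm{I}}
\newcommand{\sndp}{\mathrm{II}}

\begin{document}

\title{Equilibrium Real-Time Bidding Strategies\\ for Two Budget-Constrained Traders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Budget-constrained bidding in ad auctions is usually studied by treating the bids of competitors as exogenous. This leads to mean-field or pacing equilibria, and it ignores the interest a trader has in draining the budget of a rival. In this article, we study the exact dynamic game between two traders who maximize the value of the impressions they win in $n$ auctions. Budgets are hard and known, and unspent cash is worthless. The pairs of values are public and i.i.d., with a continuous positive density on the unit square. We construct a subgame perfect equilibrium with endogenous tie-breaking, in which prices are selected by the usual weak-dominance rule, and we study its limit as $n\to\infty$. For fixed positive budgets, this equilibrium is Pareto efficient up to $O(\log n)$, and it interchanges the pacing predictions for the two auction formats. With \emph{Vickrey} auctions, the allocation converges to that of the \emph{first-price} pacing equilibrium, which maximizes the budget-weighted Nash welfare. With \emph{first-price} auctions, it converges to that of the \emph{second-price} pacing equilibrium, when the latter is unique. For Vickrey auctions, we also give closed-form bids that form an approximate equilibrium. Under these bids, budgets are spent according to a power law, and not evenly.
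\end{abstract}

\section{Introduction}

An advertiser who buys inventory by Real-Time Bidding takes part in a long sequence of auctions that all draw on one budget. His competitors have budgets too. Cash that a competitor pays for one impression is no longer available for the next ones, so an advertiser cares about the price even when he loses. This effect is negligible on a broad audience with many buyers. It is not negligible on a narrow audience contested by two brands.

Fernandez-Tapia, Gu\'eant and Lasry \cite{fgl} solve the problem of a single trader who faces exogenous prices in Vickrey auctions. In their fluid limit, bids are proportional to the value of the impression and the budget is spent evenly. They point out that their model leaves out strategic interactions, and they propose to look for the Nash equilibria of the repeated auction game between agents with different goals, especially for small audiences. This is the question we address.

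Most of the literature replaces that game by an approximation. In the fluid mean-field equilibrium of Balseiro, Besbes and Weintraub \cite{bbw}, each bidder multiplies his values by a constant and takes the competition as given. This behavior is justified in large markets (see also \cite{bg}). Its static counterparts are the second-price and first-price \emph{pacing equilibria} of Conitzer \emph{et al.} \cite{sppe,fppe}. The first-price one is a Fisher market equilibrium, and it solves a convex program of Eisenberg--Gale type \cite{eg}. More recent works study a strategic bidder whose rival is committed to a pacing algorithm \cite{fkkmt,fst}.

Much less is known when both bidders are fully strategic. The classical papers \cite{ps,bk} deal with two items. Huang, Devanur and Malec \cite{hdm} solve sequential first-price auctions of any number of \emph{identical} items between two bidders, in a model where leftover cash is a secondary objective. They observe that each bidder has a critical price, and that weak dominance selects the lower critical price in a first-price auction and the higher one in a second-price auction. They leave the second-price game open. We adopt their selection rule. Auctions with budgets are also bidding games in the sense of \cite{llpsu}, for which the zero-sum theory is well developed \cite{ahi}. For general-sum bidding games with binary moves and no chance, in which the winner pays the loser, Meir, Kalai and Tennenholtz \cite{mkt} simulate an ascending auction to construct a monotone and Pareto efficient equilibrium. Our construction follows the same idea. None of these papers determines which allocation given budgets buy when the items are many and heterogeneous.

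In this paper, we answer that question for two traders with known budgets and no use for unspent cash, whose values are public, i.i.d.\ over time, and have a continuous positive density on the unit square. We construct an exact subgame perfect equilibrium, with endogenous tie-breaking and the above selection of prices. Its payoffs are within $O(\log n)$ of the Pareto frontier. With Vickrey auctions, the average payoffs converge to those of the first-price pacing equilibrium. With first-price auctions, they converge to those of the second-price pacing equilibrium if it is unique. The difference with the mean-field prediction can be large. With independent uniform values and Vickrey auctions, a trader who holds $1\%$ of the cash obtains more than four times what that prediction gives him.

The main difficulty is that bids depend on differences of order $1$ between continuation payoffs of order $n$. These payoffs solve a system of equations for which we have neither concavity nor a comparison principle. We control the differences by coupling two plays of the game. Couplings are a known tool for the regularity of values of zero-sum games \cite{lp}. Here, one play imitates the allocation of the other, and the efficiency of the equilibrium forces the two plays to meet. The limit is then identified by a test-function argument in the spirit of \cite{bs}.

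In Section 2, we present the model, construct the equilibrium and study its fluid limit. In Section 3, we turn to the speed at which budgets are spent, and we discuss the assumptions. The coupling argument is in the appendix.

\section{A model with two strategic traders}

\subsection{The modeling framework}

We work in discrete time, as in the appendix of \cite{fgl}.

\medskip\noindent\emph{Auctions:}

Two traders take part in $n$ successive auctions. Before each auction, both observe the pair $a=(a_1,a_2)$ of their values for the impression, for instance their conversion probabilities. These pairs are i.i.d., with a density $f$ that is continuous and positive on $[0,1]^2$. The two coordinates may be correlated. We write $\bar a_i=\E[a_i]$. Bids are simultaneous and the higher bidder wins. He pays the other bid in a Vickrey auction, and his own bid in a first-price auction.

\medskip\noindent\emph{Remaining cash:}

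The remaining budgets $S_1,S_2$ are known to both traders, and trader $i$ must bid in $[0,S_i]$. Each trader maximizes the expected total value of the impressions he wins. Since cash has no other use, only the \emph{share} $x=S_1/(S_1+S_2)$ matters, and we express prices as fractions of $S_1+S_2$. After an auction with price $p$, the share becomes
\begin{equation}\label{shares}
x^-=\frac{x-p}{1-p}\quad\text{if trader 1 wins},\qquad x^+=\frac{x}{1-p}\quad\text{if trader 2 wins}.
\end{equation}
In particular,
\begin{equation}\label{bary}
x=x\,x^-+(1-x)\,x^+\qquad\text{and}\qquad x^+-x=x\,(x^+-x^-).
\end{equation}

\medskip\noindent\emph{Equilibria:}

As usual in auctions with complete information, the rule that breaks ties is part of the solution \cite{sz}. An \emph{equilibrium} is a tie-breaking rule, which may be random and depend on the history, together with a subgame perfect equilibrium in pure strategies of the resulting game.

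\medskip\noindent\emph{Efficient allocations:}

If trader 1 receives the impressions in a set $A\subset[0,1]^2$, the pair of rewards is $r_A(a)=(a_1\one_A(a),a_2\one_{A^c}(a))$. For $s\in[0,1]$, let $\beta_s=(s,1-s)$. We call $sa_1$ and $(1-s)a_2$ the \emph{indices} of the traders. We denote the larger index by $\pi^{\fp}_s(a)$ and the smaller one by $\pi^{\sndp}_s(a)$, and we set
$$A_s=\{a: sa_1>(1-s)a_2\},\qquad U(s)=\E[r_{A_s}],\qquad h(s)=\E[\pi_s^{\fp}]=\beta_s\cdot U(s).$$
The change of variables $a=\rho\,(1-\sigma,\sigma)$, under which $A_s=\{\sigma<s\}$, gives
\begin{equation}\label{hprime}
h'=U_1-U_2,\qquad U_1'=(1-s)h'',\qquad U_2'=-sh'',
\end{equation}
where $h''(s)=\int_0^{1/\max(s,1-s)}\rho^2f(\rho(1-s),\rho s)\,d\rho$ is continuous and positive on $[0,1]$. Every pair $V$ of expected payoffs over $n$ auctions satisfies $\beta_s\cdot V\le nh(s)$ for all $s$. The Pareto frontier is therefore the curve $s\mapsto nU(s)$.

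Inequalities between vectors are coordinatewise, $\vee$ is the coordinatewise maximum, and $v(V)=V_1-V_2$. The letters $c$ and $C$ denote positive constants that may depend on $f$ and on the parameters fixed in a statement or a proof, but never on the number of auctions.

\subsection{Solution of the game}

\subsubsection{Critical prices}

Suppose for a moment that the continuation payoff of each trader is continuous and increasing in his share, and that budgets do not bind in the current auction. As the price rises, winning becomes less attractive. Losing becomes more attractive, because the rival pays more. Each trader thus has a \emph{critical price} at which he is indifferent between the two. Any common bid between the two critical prices is an equilibrium of the current auction, if the tie goes to the trader with the higher one. Bidding below one's critical price is weakly dominated in a Vickrey auction, and bidding above it is weakly dominated in a first-price auction. Following \cite[Section 3.4]{hdm}, we therefore select the \emph{higher} critical price in Vickrey auctions and the \emph{lower} one in first-price auctions.

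In fact, payoffs are not continuous in the share: the last auction goes to the richer trader. We fill the jumps by varying the way future ties are broken. This is why the construction below deals with curves rather than with functions of $x$.

\subsubsection{A backward construction}

A \emph{payoff curve of order $n$} is a continuous map $z\in\R\mapsto(X(z),V(z))\in[0,1]\times\R_+^2$ such that:
\begin{itemize}
\item $X$ and $V_1$ are nondecreasing, and $V_2$ is nonincreasing;
\item $X(z)=0$ for $z\le0$, and $X(z)=1$ for $z\ge1$;
\item $V=(0,n\bar a_2)$ where $X$ is close to $0$, and $V=(n\bar a_1,0)$ where $X$ is close to $1$.
\end{itemize}
We call $z$ a \emph{position} and $X(z)$ its share. We start from the curve of order $0$ with $X(z)=z$ on $[0,1]$ and $V=0$. Given a curve $(X,V)$ of order $n$, we now add one auction at the beginning of the game.

\medskip\noindent\emph{Price paths:}

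For $z\le z'$, let $\chi(z,z')=X(z')/(1+X(z')-X(z))$. This function is continuous and nondecreasing in both variables. The equality $\chi(z,z')=x$ means that $X(z)$ and $X(z')$ are the two shares $x^-$ and $x^+$ of Eq.~\eqref{shares} for a common price. For $x\in(0,1)$ and $t\in[0,1]$, the set $\{z:\chi(z,z+t)=x\}$ is a nonempty compact interval $[\underline z_x(t),\overline z_x(t)]$. For $\theta\in[0,1]$, the \emph{path} $(x,\theta)$ is defined by
$$z^-(t)=(1-\theta)\,\underline z_x(t)+\theta\,\overline z_x(t),\qquad z^+(t)=z^-(t)+t,\qquad t\in[0,1].$$
By the monotonicity of $\chi$, $z^-$ is nonincreasing and $z^+$ is nondecreasing. Both are therefore $1$-Lipschitz. The corresponding price $p(t)$ rises from $0$ to the smaller budget $\min(x,1-x)$, because $z^-(1)\le0$ or $z^+(1)\ge1$. We write
$$V^\pm(t)=V(z^\pm(t)),\qquad V^\circ=V^\pm(0),\qquad \Delta(t)=\big(V_1^+(t)-V_1^-(t),\;V_2^-(t)-V_2^+(t)\big).$$
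Thus $\Delta_i(t)$ is the future payoff that trader $i$ gives up if he wins at price $p(t)$ instead of losing at that price. It is continuous, nondecreasing, and vanishes at $t=0$.

\medskip\noindent\emph{Outcome of the auction:}

Given the values $a$, let $t_i=\inf\{t\in[0,1]:\Delta_i(t)\ge a_i\}$, with $\inf\emptyset=+\infty$. When $t_i$ is finite, $p(t_i)$ is the critical price of trader $i$. The winner $w$ is the trader with the larger $t_i$, and the loser is denoted by $l$. If $t_1=t_2$, the richer trader wins, and if moreover $x=1/2$, trader 1 wins with probability $\theta$. Both traders bid $p(t^*)$, where
$$t^*=\min(1,\max(t_1,t_2))\quad\text{(Vickrey)},\qquad t^*=\min(1,t_1,t_2)\quad\text{(first-price)}.$$
From now on, $V^\pm$, $x^\pm$ and $\Delta$ are evaluated at $t^*$ unless otherwise stated. The pair of payoffs $O=O(a)$ is
$$W=V^-+(a_1,0)\ \text{ if trader 1 wins},\qquad L=V^++(0,a_2)\ \text{ if trader 2 wins}.$$
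We say that the path \emph{produces} the point $Y(x,\theta)=\E[O]$.

We call the auction \emph{exceptional} if $t_1=t_2=+\infty$. In that case the loser bids his whole budget. We always have $\Delta_w\le a_w$, and we have $\Delta_l\ge a_l$ unless the auction is exceptional. Since $W-L=(a_1-\Delta_1,\Delta_2-a_2)$, it follows that
\begin{equation}\label{dom}
O\ge(V_1^+,V_2^-)\ge V^\circ\ \text{ always},\qquad O=W\vee L\ \text{ unless the auction is exceptional}.
\end{equation}
If $t^*<1$, the auction is not exceptional, and
\begin{equation}\label{corner}
\begin{aligned}
&\Delta\ge a,&&\Delta_w=a_w,&&O=(V_1^+,V_2^-)&&\text{(Vickrey)},\\
&\Delta\le a,&&\Delta_l=a_l,&&O=a+(V_1^-,V_2^+)&&\text{(first-price)}.
\end{aligned}
\end{equation}

\begin{Theorem}\label{thm:exist}
In each format, the points $(x,Y(x,\theta))$, together with their limits as $x\to0$ and $x\to1$, form a payoff curve of order $n+1$. The construction thus defines a payoff curve $(X^n,V^n)$ for every $n$. For every position $z$, $V^n(z)$ is the pair of payoffs of an equilibrium of the game with $n$ auctions and initial share $X^n(z)$.
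\end{Theorem}

\begin{proof}
\emph{Monotonicity.} Consider two paths with $(x,\theta)\le(\hat x,\hat\theta)$ in the lexicographic order. Then $z^\pm(t)\le\hat z^\pm(t)$ for all $t$. We discard the null set of $a$ for which some $a_i$ is a value taken by $\Delta_i(\cdot)$ or $\hat\Delta_i(\cdot)$ on a nontrivial interval. We claim that $z^\pm(t^*)\le\hat z^\pm(\hat t^*)$.

This is clear if $\hat t^*=t^*$. Suppose that $\hat t^*<t^*$, the other case being symmetric. Then $z^-(t^*)\le\hat z^-(t^*)\le\hat z^-(\hat t^*)$. If we had $\hat z^+(\hat t^*)<z^+(t^*)$, then for all $t\geq\hat t^*$ close to $\hat t^*$ the interval $[\hat z^-(t),\hat z^+(t)]$ would lie in $[z^-(t^*),z^+(t^*)]$, so that $\hat\Delta(t)\le\Delta(t^*)$. Since $\hat t^*<1$, there is an index $i$ with $\Delta_i(t^*)\le a_i\le\hat\Delta_i(\hat t^*)$: take $i=w$ for Vickrey auctions and $i=\hat l$ for first-price auctions. Hence $\hat\Delta_i(\cdot)=a_i$ on a nontrivial interval, which was excluded. This proves the claim.

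It follows that $W_1\le\hat W_1$ and $L_1\le\hat L_1$. Therefore $O_1\le\max(\hat W_1,\hat L_1)=\hat O_1$, unless the auction on the second path is exceptional and won by trader 2. In that case $x\le\hat x\le1/2$, so both $z^-(1)$ and $\hat z^-(1)$ have share $0$, and $\Delta(1)\le\hat\Delta(1)$. The auction on the first path is then exceptional too. It is won by trader 2, provided we use the same uniform variable for the two lotteries when $x=\hat x=1/2$. Hence $O_1=L_1\le\hat L_1=\hat O_1$. We conclude that $Y_1$ is nondecreasing in $(x,\theta)$. By symmetry, $Y_2$ is nonincreasing.

\emph{Continuity.} The path $(x,\theta)$ is continuous in $\theta$. By the continuity of $\chi$, the paths $(\hat x,\hat\theta)$ converge to the path $(x,0)$ as $\hat x\uparrow x$, and to the path $(x,1)$ as $\hat x\downarrow x$. These convergences are uniform in $t$, and the probability that trader 1 wins an exceptional auction converges as well. Discard the null set of $a$ such that, for the limit path, $a$ lies in the range of $\Delta(\cdot)$, or some $a_i$ equals $\Delta_i(1)$, or some $a_i$ is taken by $\Delta_i(\cdot)$ on a nontrivial interval. For the remaining $a$, the times $t_i$ and the law of the winner converge. By dominated convergence, $\theta\mapsto Y(x,\theta)$ joins continuously the left and right limits of $Y$ at $x$.

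For $x$ close to $0$, we have $\Delta(\cdot)\equiv0$, trader 2 wins, and $Y=(0,(n+1)\bar a_2)$. The case of $x$ close to $1$ is symmetric. The quantity $x+Y_1-Y_2$ is thus one-to-one on our set of points, and its range is a compact interval. Rescaled to $[0,1]$, it gives a Lipschitz parametrization, which we extend by constants to $\R$. This is a payoff curve of order $n+1$.

\emph{Incentives.} We argue by induction. When the share is $0$ or $1$, both traders bid $0$ and ties go to the trader who has cash. For any other position, choose a path that produces it. Let both traders bid $p=p(t^*)$, with the tie going to $w$. If trader 1 (resp.\ trader 2) wins at price $p$, play continues with the equilibrium at position $z^-(t^*)$ (resp.\ $z^+(t^*)$). After any other price, it continues at any position with the correct share.\footnote{All choices of a path or of a position are made measurable by taking the smallest admissible parameter in $[0,1]$. Other ties, and subgames in which neither trader has cash, are settled arbitrarily.}

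If trader $i$ deviates, either he wins and pays at least $p$, or he loses and his rival pays at most $p$. The shares in Eq.~\eqref{shares} are strictly monotone in the price and the curve is monotone, so he obtains at most $\max(W_i,L_i)$. This equals $O_i$, unless he is the loser of an exceptional auction. In that case he cannot raise his bid, and lowering it does not help.
\end{proof}

We call these equilibria \emph{canonical}, and we denote by $\Gamma_n$ the range of $V^n$. The map $v$ is a bijection from $\Gamma_n$ onto $[-n\bar a_2,n\bar a_1]=[nh'(0),nh'(1)]$. Outside a countable set of shares, the share determines the canonical payoffs. The results below hold for all positions with a given share.

\subsection{The fluid limit of the equilibrium}

\subsubsection{Pacing equilibria and the main result}

Suppose that the traders ignore their influence on each other and bid constant multiples of their values. Their bids are then proportional to the indices $sa_1$ and $(1-s)a_2$, for some $s$. The fraction of the expected spending borne by trader 1 is
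$$\xi^{\fp}(s)=\frac{\E[\pi_s^{\fp}\one_{A_s}]}{\E[\pi_s^{\fp}]}\ \text{ in first-price auctions},\qquad \xi^{\sndp}(s)=\frac{\E[\pi_s^{\sndp}\one_{A_s}]}{\E[\pi_s^{\sndp}]}\ \text{ in Vickrey auctions}.$$
The bids can be scaled to exhaust both budgets in expectation exactly when this fraction equals $x$. A solution of $\xi^{\fp}(s)=x$ is a \emph{first-price pacing equilibrium}, and a solution of $\xi^{\sndp}(s)=x$ is a \emph{second-price pacing equilibrium}.\footnote{These are the notions of \cite{fppe,sppe}, without the cap on the multipliers, which has no role when cash is worthless.} The latter is the mean-field prediction for Vickrey auctions.

Both functions are continuous on $(0,1)$. They tend to $0$ as $s\to0$, because the numerators are $O(s^2)$ and the denominators are at least $cs$. By symmetry, they tend to $1$ as $s\to1$. Hence both equations have solutions for every $x\in(0,1)$. Moreover, $\xi^{\fp}=sU_1/(sU_1+(1-s)U_2)$ is strictly increasing. By Eq.~\eqref{hprime}, the unique solution of $\xi^{\fp}(s)=x$ maximizes the Nash welfare $U_1^xU_2^{1-x}$. It describes the Fisher market equilibrium \cite{eg}.

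\begin{Theorem}\label{thm:main}
Fix $x\in(0,1)$. For each $n$, let $V^n$ be the pair of payoffs of a canonical equilibrium with $n$ auctions and initial share $x$.
\begin{itemize}
\item[(i)] In both formats, there are $s_n\in[0,1]$ such that $V^n=nU(s_n)+O(\log n)$.
\item[(ii)] With Vickrey auctions, $V^n/n\to U(s^*)$, where $s^*$ is the first-price pacing equilibrium.
\item[(iii)] With first-price auctions, all limit points of $(s_n)$ lie between the smallest and the largest second-price pacing equilibrium. In particular, if there is only one such equilibrium $s^*$, then $V^n/n\to U(s^*)$.
\end{itemize}
Whenever $V^n/n\to U(s^*)$, the expected proportion of impressions that are not allocated according to $A_{s^*}$ tends to $0$.
\end{Theorem}

The reason for this interchange is the following. If $\Gamma_n$ is locally a straight line with normal $\beta_s$, traveled at constant speed as the share varies, then $s\Delta_1=(1-s)\Delta_2$ is proportional to the price. The critical prices are then proportional to the indices. In a Vickrey auction, the loser pushes the price up to the \emph{larger} index. In a first-price auction, the winner only has to match the \emph{smaller} one. The share is stationary when the traders spend in proportion to their budgets, which is the pacing condition of the other format.

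The proof has three steps. We show that $\Gamma_n$ is close to the Pareto frontier, then that it is flat at the scale of one auction, and finally we locate each share on it.

\subsubsection{Efficiency}

We begin with a proportional guarantee, of a kind familiar in bidding games \cite{hdm,ahi}.

\begin{Lemma}\label{lem:prop}
At every position, $V_1^n+1\ge X^n\,(n\bar a_1+1)$ and $V_2^n+1\ge(1-X^n)(n\bar a_2+1)$.
\end{Lemma}

\begin{proof}
We prove the first inequality by induction, the second being symmetric. It is clear for $n=0$ and for the shares $0$ and $1$. Let $K=n\bar a_1+1$, and consider a path with share $x$ on the curve of order $n$. We always have $O_1\ge L_1$. If also $O_1\ge W_1$, then by Eq.~\eqref{bary},
$$O_1+1\ge x(W_1+1)+(1-x)(L_1+1)\ge xa_1+K\big(xx^-+(1-x)x^+\big)=x(a_1+K).$$
Otherwise, trader 1 is the loser of an exceptional auction. Then $(1-x)x^+=x$, and $O_1+1\ge x+(1-x)(L_1+1)\ge x(a_1+K)$. Taking expectations completes the induction.
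\end{proof}

In particular, both payoffs are at least $cn$ for large $n$ when the share is bounded away from $0$ and $1$. Since $V_i^n\le n\bar a_i$, we obtain, for large $n$:
\begin{equation}\label{bulk}
X^n\in[\varepsilon,1-\varepsilon]\quad\Longrightarrow\quad v(V^n)=nh'(s)\ \text{ with }s\in I,
\end{equation}
where $I\subset(0,1)$ is a compact interval that depends only on $\varepsilon$ and $f$.

\begin{Proposition}\label{prop:eff}
Let $I\subset(0,1)$ be a compact interval. For $n\ge2$ and $s_0\in I$, the point $V\in\Gamma_n$ with $v(V)=nh'(s_0)$ is $V=nU(s_0)-(d,d)$, where $0\le d\le C\log n$.
\end{Proposition}

\begin{proof}
The form of $V$ follows from $h'=U_1-U_2$, and $d\ge0$ follows from $\beta_{s_0}\cdot V\le nh(s_0)$. Let
$$g(s)=\beta_s\cdot U(s_0)+\varepsilon(s-s_0)^2=h(s_0)+h'(s_0)(s-s_0)+\varepsilon(s-s_0)^2.$$
Since $h''>0$ and $U_i(s_0)<\bar a_i$, we can choose $\varepsilon\in(0,1/2)$, independent of $s_0\in I$, such that
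$$g\le h,\qquad g(\varepsilon)\le(1-\varepsilon)\bar a_2-\varepsilon,\qquad g(1-\varepsilon)\le(1-\varepsilon)\bar a_1-\varepsilon.$$
Define the nondecreasing function $\phi_n(P)=\max_{s\in[\varepsilon,1-\varepsilon]}(\beta_s\cdot P-ng(s))$ on $\R^2$. If $s$ attains the maximum at $P$, the strong convexity of $g$ gives
\begin{equation}\label{smooth}
\phi_n(P+Z)\le\phi_n(P)+\beta_s\cdot Z+\frac{v(Z)^2}{4\varepsilon n}\qquad\text{for all }Z\in\R^2.
\end{equation}
Let $\mu_n=\min(0,\min_{\Gamma_n}\phi_n)$. We show that $\mu_{n+1}\ge\mu_n-C/n$ for large $n$. Take $Y\in\Gamma_{n+1}$ and a path that produces it. By Eq.~\eqref{dom}, $Y\ge V^\circ$, and $V^\circ\in\Gamma_n$.

If $V_1^\circ<1$, Lemma~\ref{lem:prop} gives $x\le C/n$, and then $V_2^\circ\ge n\bar a_2-C$. Taking $s=\varepsilon$, we get $\phi_{n+1}(Y)\ge\varepsilon n-C\ge0$. The case $V_2^\circ<1$ is symmetric.

Suppose now that $V^\circ\ge(1,1)$. At $t=1$ the path reaches an end of $\Gamma_n$, so $\Delta_1(1)\ge1$ or $\Delta_2(1)\ge1$, and no auction is exceptional. Let $s$ attain the maximum in $\phi_n(V^\circ)$, and let $Z=O-V^\circ\ge0$. We claim that
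\begin{equation}\label{gain}
\phi_n(V^\circ)+\beta_s\cdot Z\ge\mu_n+\pi_s^{\fp}(a)-C/n.
\end{equation}
This is clear if $\beta_s\cdot Z\ge1$. Otherwise $Z_1+Z_2\le1/\varepsilon$. Since $O-(a_1,0)\ge V^-$, Eq.~\eqref{smooth} gives
$$\mu_n\le\phi_n(V^-)\le\phi_n\big(O-(a_1,0)\big)\le\phi_n(V^\circ)+\beta_s\cdot Z-sa_1+C/n.$$
The same argument with $O-(0,a_2)\ge V^+$ completes the proof of Eq.~\eqref{gain}. Taking expectations,
$$\phi_{n+1}(Y)\ge\phi_n(V^\circ)+\E[\beta_s\cdot Z]-g(s)\ge\mu_n+h(s)-g(s)-C/n\ge\mu_n-C/n.$$
Hence $\mu_n\ge-C\log n$. Since $\phi_n(nU(s_0)-(d,d))\le-d$, the result follows.
\end{proof}

Eq.~\eqref{bulk} and Proposition~\ref{prop:eff} prove part (i) of Theorem~\ref{thm:main}. Proposition~\ref{prop:eff} also limits the effect of a single auction.

\begin{Lemma}\label{lem:local}
Let $I\subset(0,1)$ be a compact interval. For large $j$ and all $s\in I$:
\begin{itemize}
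\item[(a)] If $V\in\Gamma_j$ and $|v(V)-jh'(s)|\le2\sqrt j$, then $-C\log j\le\beta_s\cdot V-jh(s)\le0$.
\item[(b)] If a path produces $Y\in\Gamma_{j+1}$ with $|v(Y)-jh'(s)|\le\sqrt j$, then for every $a$ we have $t^*<1$, and $V^-$, $V^+$ and $O$ are within distance $C\log j$ of $Y$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) We have $v(V)=jh'(s')$ with $|s'-s|\le C/\sqrt j$. Therefore $\beta_s\cdot U(s')=h(s')+h'(s')(s-s')\ge h(s)-C/j$. We conclude by Proposition~\ref{prop:eff}, applied to a slightly larger interval.

(b) Every $P\in\R^2$ satisfies $P_1=\beta_s\cdot P+(1-s)v(P)$ and $P_2=\beta_s\cdot P-s\,v(P)$. For $k=\pm1,\pm2$, let $P^k$ be the point of $\Gamma_j$ with $v(P^k)=v(Y)+kK\log j$. Apply (a) at $j$ and at $j+1$, and take the constant $K$ large. Then, from each term of the list $P^{-2},P^{-1},Y,P^1,P^2$ to the next, the first coordinate increases by more than $1$ and the second decreases by more than $1$. Since $V^\circ\le Y$, the point $V^\circ$ lies between $P^{-1}$ and $P^1$ on $\Gamma_j$. The arc from $V^-$ to $V^+$ contains $V^\circ$, and $\Delta_w\le1$. It therefore contains neither $P^{-2}$ nor $P^2$. This gives the bound on the distances. It also shows that the arc does not reach an end of $\Gamma_j$, so that $t^*<1$.
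\end{proof}

\subsubsection{Flatness at the scale of one auction}

Proposition~\ref{prop:eff} would still allow $\Gamma_n$ to be a staircase with steps of order $1$. The critical prices would then not be governed by the slope of the Pareto frontier. The next result excludes this. It is the main step of the proof, and it is established in the appendix.

\begin{Proposition}\label{prop:flat}
Let $I\subset(0,1)$ be a compact interval. There is a sequence $\varepsilon_n\to0$ such that
$$|\beta_s\cdot(Y-Y')|\le\varepsilon_n$$
whenever $s\in I$, $Y,Y'\in\Gamma_n$, and both $v(Y)$ and $v(Y')$ are within $\log^2n$ of $nh'(s)$.
\end{Proposition}

\subsubsection{Identification of the limit}

We can now prove the rest of Theorem~\ref{thm:main}. We write $(\pi_s,\xi)=(\pi_s^{\fp},\xi^{\fp})$ in the case of Vickrey auctions, and $(\pi_s,\xi)=(\pi_s^{\sndp},\xi^{\sndp})$ in the case of first-price auctions.

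\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The gain from one auction.} Consider a path with share $x$ that produces $Y\in\Gamma_{n+1}$, where $v(Y)=(n+1)h'(s)$ and $s$ belongs to a fixed compact interval $I\subset(0,1)$. Let $A$ be the set of values for which trader 1 wins, and define
$$\vartheta(a)=O_1-xV_1^--(1-x)V_1^+=a_1\one_A+(x-\one_A)\Delta_1.$$
By Lemma~\ref{lem:local}(b), Eq.~\eqref{corner} holds and Proposition~\ref{prop:flat} applies to $V^-$ and $V^+$. It gives
$$|s\Delta_1-(1-s)\Delta_2|\le\varepsilon_n.$$
By Eq.~\eqref{corner}, $\pi_s(a)$ lies between $s\Delta_1$ and $(1-s)\Delta_2$ in both formats. Hence $|s\Delta_1-\pi_s(a)|\le\varepsilon_n$. Since $\Delta_w\le a_w$ and $\Delta_l\ge a_l$, the index of the winner is at least that of the loser minus $\varepsilon_n$. Hence $\P(A\triangle A_s)\le C\varepsilon_n$. Consequently,
\begin{equation}\label{drift}
|\vartheta|\le C\qquad\text{and}\qquad\E[\vartheta]=U_1(s)+\frac{\E[\pi_s]}{s}\,\big(x-\xi(s)\big)+O(\varepsilon_n).
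\end{equation}

\emph{A barrier.} Let $x_0$ denote the share fixed in the theorem. Let $\underline s$ and $\overline s$ be the smallest and the largest solution of $\xi(s)=x_0$. Fix $s_0\in(0,\underline s)$, and then $x_1$ such that $\sup_{s\le s_0}\xi(s)<x_1<x_0$. For a fixed $K>0$, let
$$\psi(x)=U_1(s_0)\big(1-e^{-K(x-x_1)}\big),\qquad m_n=\min_z\big(V_1^n(z)-n\psi(X^n(z))\big).$$
We show that $m_n\ge0$ for large $n$.

Suppose that $n$ is large and that $m_{n+1}<0$. Let the minimum be attained at a position with share $x$ and payoffs $Y$. Then $0\le Y_1<(n+1)\psi(x)$, so that $x>x_1$ and $Y_1<(n+1)U_1(s_0)$. As $U_1(s_0)<\bar a_1$, Lemma~\ref{lem:prop} gives $x\le1-c$. By Eq.~\eqref{bulk}, $v(Y)=(n+1)h'(s)$ with $s$ in a fixed compact interval. Proposition~\ref{prop:eff} gives $0\le U_1(s)-Y_1/(n+1)\le C(\log n)/n$. Therefore $s\le s_0+o(1)$, and $x-\xi(s)$ is bounded below by a positive constant. By Eq.~\eqref{drift}, there is a constant $c_1>0$ such that
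\begin{equation}\label{strict}
\E[\vartheta]\ge\frac{Y_1}{n+1}+2c_1.
\end{equation}

Next, we claim that for every $a$,
\begin{equation}\label{test}
O_1\ge m_n+n\psi(x)+\vartheta(a)-C/n.
\end{equation}
Choose a constant $C_1$ such that $x_1C_1\min_{[0,1]}\psi'$ exceeds the bound on $\vartheta$ in Eq.~\eqref{drift}. If $x^+-x^-\ge C_1/n$, Eqs.~\eqref{dom} and \eqref{bary} give
$$O_1\ge V_1^+\ge m_n+n\psi(x^+)\ge m_n+n\psi(x)+\vartheta(a).$$
If $x^+-x^-<C_1/n$, the definitions of $\vartheta$ and $m_n$ give
$$O_1\ge\vartheta(a)+m_n+n\big(x\psi(x^-)+(1-x)\psi(x^+)\big),$$
and Eq.~\eqref{test} follows from Eq.~\eqref{bary} and Taylor's formula.

Taking expectations in Eq.~\eqref{test} and using Eq.~\eqref{strict}, we get $\frac{n}{n+1}Y_1-n\psi(x)\ge m_n+c_1$. The left-hand side is $\frac n{n+1}m_{n+1}$. We have thus shown that, for all large $n$,
$$\frac{m_{n+1}}{n+1}\ge\min\Big(0,\;\frac{m_n}{n}+\frac{c_1}n\Big).$$
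The harmonic series diverges, so $m_n$ eventually becomes nonnegative, and it then remains so.

\emph{Conclusion.} At the share $x_0$, we obtain $\liminf V_1^n/n\ge\psi(x_0)$. Letting $K\to\infty$ and then $s_0\uparrow\underline s$ gives $\liminf V_1^n/n\ge U_1(\underline s)$. By symmetry, $\liminf V_2^n/n\ge U_2(\overline s)$. Since $U_1$ is strictly increasing and $U_2$ is strictly decreasing, part (i) shows that the limit points of $(s_n)$ lie in $[\underline s,\overline s]$. This proves (ii) and (iii).

Finally, $nh(s^*)-\beta_{s^*}\cdot V^n$ is the expected sum of $|s^*a_1-(1-s^*)a_2|$ over the impressions that are not allocated according to $A_{s^*}$. If $V^n/n\to U(s^*)$, this sum is $o(n)$. The last assertion follows, because $\P(|s^*a_1-(1-s^*)a_2|\le y)\le Cy$ for all $y>0$.
\end{proof}

\subsection{An example}

Let $a_1$ and $a_2$ be independent and uniform. For $s\le1/2$ and $\rho=s/(1-s)$, we have
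$$U(s)=\Big(\frac\rho3,\;\frac12-\frac{\rho^2}6\Big),\qquad\xi^{\fp}(s)=\frac{2\rho^2}{3+\rho^2},\qquad\xi^{\sndp}(s)=\frac{\rho}{3-\rho}.$$
Together with the symmetric formulas for $s\ge1/2$, these show that both pacing equilibria are unique. For $x\le1/2$, the limit of $V_1^n/n$ is therefore
$$\sqrt{\frac{x}{3(2-x)}}\quad\text{with Vickrey auctions},\qquad\frac{x}{1+x}\quad\text{with first-price auctions}.$$
The second expression is also the mean-field prediction for Vickrey auctions. For $x=0.01$, the two values are about $0.041$ and $0.0099$, and their ratio is unbounded as $x\to0$. In Vickrey auctions, a small trader matters even though he rarely wins, because he sets the price of every impression that he loses.

\section{Spending speed and discussion about the model}

\subsection{Should the budget be spent evenly?}

In this subsection, we consider Vickrey auctions. Let $s=s(x)$ be the first-price pacing equilibrium, and let $u(x)=U(s(x))$. We define
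$$\gamma(x)=1+\frac{U_1(s)\,U_2(s)}{s(1-s)\,h(s)\,h''(s)}>1.$$
Differentiating $\xi^{\fp}=sU_1/h$ and using $h-sh'=U_2$, we get $(\xi^{\fp})'=\gamma sU_1'/h$. Therefore $u$ is continuously differentiable on $(0,1)$, and
\begin{equation}\label{uprime}
u_1(x)=\frac{x\,h(s)}{s},\qquad u_1'(x)=\frac{h(s)}{s\,\gamma(x)}.
\end{equation}
The symmetric formulas hold for trader 2, with the same $\gamma$. Thus $1/\gamma$ is the elasticity of the limiting payoff of a trader with respect to his share.

Let $\lambda$ be a continuous positive function on $(0,1)$. When $k$ auctions remain and the share is $x$, the \emph{rule with speed $\lambda$} prescribes that both traders bid
\begin{equation}\label{closed}
p=\frac{\lambda(x)}{k}\,\frac{\pi^{\fp}_{s}(a)}{h(s)},\qquad s=s(x),
\end{equation}
and that the tie go to the trader with the larger index. The expected payment of trader $i$ is then $\lambda(x)S_i/k$, so $\lambda\equiv1$ corresponds to even spending. To avoid boundary effects, we fix a small $\varepsilon>0$, and the traders switch for good to the canonical equilibrium as soon as $k\le\varepsilon n$ or $x\notin[\varepsilon,1-\varepsilon]$.

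\begin{Theorem}\label{thm:speed}
Consider Vickrey auctions, initial budgets $\bar S_1,\bar S_2$ with share $x_0\in(\varepsilon,1-\varepsilon)$, and the rule with speed $\lambda$. As $n\to\infty$:
\begin{itemize}
\item[(i)] For $y\in(\varepsilon,1]$, the cash of trader $i$ when $\lfloor yn\rfloor$ auctions remain converges in probability to $\bar S_i\,y^{\lambda(x_0)}$.
\item[(ii)] If $\lambda=\gamma$, no trader can gain more than $o(n)$ by deviating.
\item[(iii)] If $\lambda(x_0)\ne\gamma(x_0)$, and in particular if $\lambda\equiv1$, each trader can gain at least $cn$ by deviating.
\end{itemize}
\end{Theorem}

\begin{proof}
Before the switch, $p=O(1/n)$, so the bids are feasible for large $n$. The increments of $\log S_i$ are $O(1/n)$, with conditional mean $-\lambda(x)/k+O(n^{-2})$ for both traders. By Doob's inequality, their martingale parts tend to $0$ uniformly, in probability. Hence the share stays within $o(1)$ of $x_0$, and summing the conditional means gives (i).

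For (ii) and (iii), it suffices to consider trader 1. Let $\Psi$ be the value he has collected plus $ku_1(x)$. The convergence in Theorem~\ref{thm:main}(ii) is locally uniform in the share, because the curves are monotone and $u$ is continuous. A unilateral deviation never raises the price of the current auction, so the share moves by $O(1/n)$ at each step. After the switch, trader 1 cannot do better than his canonical strategy. His total expected payoff is then the expectation of $\Psi$ at the switch, up to $o(n)$.

Let $\varrho=\lambda(x)/\gamma(x)$. By Eqs.~\eqref{uprime} and \eqref{closed}, $ku_1'(x)p=\varrho\,\pi_s^{\fp}/s$. If trader 1 wins, $\Psi$ changes by
$$a_1-(1-x)\varrho\,\pi_s^{\fp}/s-u_1(x)+o(1).$$
If he loses, it changes by at most $x\varrho\,\pi_s^{\fp}/s-u_1(x)+o(1)$. This bound is attained if he loses with a bid equal to $p$ or just below it. All the errors are uniform. If he wins on a set $A$ of values, the best expected change is therefore
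\begin{equation}\label{dev}
\E\big[(a_1-\varrho\,\pi_s^{\fp}/s)\one_A\big]+(\varrho-1)u_1(x)+o(1).
\end{equation}
For $A=A_s$, this is $o(1)$, so following the rule yields $nu_1(x_0)+o(n)$. If $\varrho=1$, it is at most $o(1)$ for every $A$, which proves (ii).

If $\varrho\ne1$, take $A=\{sa_1>\varrho\,\pi_s^{\fp}\}$. The main term of Eq.~\eqref{dev} is then $(\varrho-1)u_1(x)>0$ if $\varrho>1$, and $\E[(a_1-\varrho\,\pi_s^{\fp}/s)_+\one_{A_s^c}]>0$ if $\varrho<1$. It is continuous in $x$. Let trader 1 use this deviation during the first $\lfloor\delta n\rfloor$ auctions and follow the rule afterwards. During the deviation the share stays within $C\delta$ of $x_0$. For a small fixed $\delta$, he thus gains at least $cn$.
\end{proof}

Among the rules \eqref{closed}, only the speed $\gamma$ is compatible with approximate equilibrium from every initial share. In the uniform example, $\gamma(x)=2-x$ for $x\le1/2$. With equal budgets, the remaining cash follows $y^{3/2}$, and about $65\%$ of it is spent in the first half of the campaign. Early spending has a simple cause: a high price reduces the rival's future purchases only while there are auctions left.

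\subsection{Discussion about the model}

\subsubsection{Selection of the equilibrium}

Theorem~\ref{thm:main} concerns the canonical equilibrium, and the game has others. Indeed, the verification of incentives in Theorem~\ref{thm:exist} does not depend on the format, so the canonical bids of each format also sustain an equilibrium of the other. The format matters because it determines which bids are weakly dominated. In our equilibria both traders bid the same amount, as in Bertrand competition, and we do not treat tie-breaking rules that are fixed in advance.

\subsubsection{What is not proved}

Theorem~\ref{thm:speed} is about the closed-form rules \eqref{closed}. We expect the canonical equilibrium itself to spend according to the power law with exponent $\gamma$, but we have not proved it. This would require the convergence of the slope of $V^n/n$ as a function of the share, and not only of $V^n/n$. Also, when there are several second-price pacing equilibria, Theorem~\ref{thm:main}(iii) only bounds the limit points.

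\subsubsection{The assumptions}

The positive density is used in an essential way in the appendix. Our results therefore cover a continuum of impression types, and not the finite number of sources considered in \cite{fgl}. The restriction to two traders is essential too. With three traders, a loser cares about the identity of the winner, and there is no longer one critical price per trader. Private values and an exogenous competitive fringe are also outside the model.

\section*{Conclusion}

We have studied the repeated auction game between two budget-constrained traders with public i.i.d.\ values, without a mean-field approximation. We have constructed its canonical equilibrium and shown that strategic behavior costs only $O(\log n)$ in Pareto efficiency. Its effect on the division of the inventory is, by contrast, of order $n$ in general. Vickrey auctions lead to the Fisher market allocation, which the pacing literature associates with first-price auctions. First-price auctions lead to the second-price pacing allocation, when it is unique. Finally, within a natural family of closed-form rules for Vickrey auctions, even spending is not an approximate equilibrium, whereas an explicit power law is.

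\section*{Appendix: Proof of Proposition~\ref{prop:flat}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Fix $s\in I$ and $Y,Y'\in\Gamma_n$ as in the statement, with $n$ large. We write $\beta=\beta_s$, $B=\log n$ and $m=\lfloor n^{1/3}\rfloor$. All constants are uniform in $s$, $Y$ and $Y'$. By symmetry, it suffices to prove that $\beta\cdot(Y-Y')\le\varepsilon+o(1)$ for every small fixed $\varepsilon>0$.

\medskip\noindent\emph{Step 1: The coupling.}

We define random points $Y_k,Y_k'\in\Gamma_{n-k}$ for $0\le k\le m$, starting from $Y_0=Y$ and $Y_0'=Y'$. In this appendix, the subscript of $Y$ is a time index, and $\E_k$, $\P_k$, $\Var_k$ are conditional on the first $k$ steps.

Given $Y_k$ and $Y_k'$, take paths that produce them, with outcomes $O(\cdot)$ and $O'(\cdot)$. Let $A$ be the set on which trader 1 wins on the \emph{first} path, and let $r=r_A$. Draw two independent pairs of values $a$ and $a'$, and set
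\begin{equation}\label{couple}
Y_{k+1}=O(a)-r(a),\qquad Y_{k+1}'=O'(a')-r(a')-(d,d),
\end{equation}
where $d$ is the number for which $Y_{k+1}'\in\Gamma_{n-k-1}$. The first point is the equilibrium continuation payoff, so it lies on $\Gamma_{n-k-1}$. The second play imitates the allocation rule of the first.

By Lemma~\ref{lem:local}(b), each step changes $v(Y_k)$ and $v(Y_k')$ by at most $CB$. Since $B^2+mB=o(\sqrt n)$, an induction shows that the construction is well defined and that Lemma~\ref{lem:local} applies at all steps. In particular, $t^*<1$ throughout. By Eq.~\eqref{dom}, $O'(a')-r(a')$ dominates a point of $\Gamma_{n-k-1}$, whichever trader $r$ rewards. No point of this curve is strictly larger than another in both coordinates, so $d\ge0$. Lemma~\ref{lem:local} also gives $d\le CB$.

Define
$$T_k=v(Y_k)-v(Y_k'),\qquad\eta_k=\beta\cdot Y_k-(n-k)h(s),\qquad\eta_k'=\beta\cdot Y_k'-(n-k)h(s).$$
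Then $\eta_k,\eta_k'\in[-CB,0]$. The loss of the allocation rule is
$$\ell(a)=\pi_s^{\fp}(a)-\beta\cdot r(a)=|sa_1-(1-s)a_2|\,\one_{A\triangle A_s}(a)\in[0,1].$$
Let $\bar\ell_k=\E_k[\ell(a)]$ and $\bar d_k=\E_k[d]$. Since $\E_k[O(a)]=Y_k$ and $\E_k[O'(a')]=Y_k'$, Eq.~\eqref{couple} gives
\begin{equation}\label{mart}
\E_k[T_{k+1}]=T_k,\qquad\E_k[\eta_{k+1}]=\eta_k+\bar\ell_k,\qquad\E_k[\eta_{k+1}']=\eta_k'+\bar\ell_k-\bar d_k.
\end{equation}
Thus $T$ is a martingale and $\eta-\eta'$ is a submartingale. Moreover, the two coordinates of $Y_k-Y_k'$ have opposite signs, so that
\begin{equation}\label{lip}
|\eta_k-\eta_k'|\le|T_k|.
\end{equation}
It remains to show that $T$ comes close to $0$ with high probability.

\medskip\noindent\emph{Step 2: Most steps are regular.}

Let $G=\beta\cdot O-\pi_s^{\fp}$ and $G'=\beta\cdot O'-\pi_s^{\fp}$, and define
$$q_k=\bar\ell_k+\Var_kG(a)+\Var_kG'(a').$$
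We claim that
\begin{equation}\label{budget}
\E\sum_{k<m}q_k\le CB^2.
\end{equation}
Eq.~\eqref{mart} and the bounds on $\eta$ and $\eta'$ give $\E\sum_{k<m}(\bar\ell_k+\bar d_k)\le CB$. They also give
$$\Var_k\eta_{k+1}\le\E_k[\eta_{k+1}^2]-\eta_k^2+CB(\bar\ell_k+\bar d_k),$$
and the same inequality for $\eta'$. Hence $\E\sum_{k<m}(\Var_k\eta_{k+1}+\Var_k\eta_{k+1}')\le CB^2$. Up to an additive constant, $G(a)$ equals $\eta_{k+1}-\ell(a)$ and $G'(a')$ equals $\eta_{k+1}'+d-\ell(a')$. Since $\ell^2\le\ell$ and $d^2\le CBd$, Eq.~\eqref{budget} follows.

\medskip\noindent\emph{Step 3: At a regular step, $T$ can make a small move in either direction.}

By Eq.~\eqref{corner} and the monotonicity of $V^\pm(t)$, the set $\{O(a)\}_a$ is totally ordered for Vickrey auctions, and the set $\{O(a)-a\}_a$ is totally ordered for first-price auctions. On a totally ordered subset of $\R^2$, we have
$$|v(P)-v(P')|\le\frac{|\beta\cdot(P-P')|}{\min(s,1-s)},$$
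so $v(P)$ is a Lipschitz function of $\beta\cdot P$, which we extend to $\R$. In both formats, it follows that $v(O(a))=\Phi(a,G(a))$ for a $C$-Lipschitz function $\Phi$ on $[0,1]^2\times\R$. The function $\sigma=\Phi(\cdot,\E_k[G(a)])$ is $C$-Lipschitz, and
$$|v(O(a))-\sigma(a)|\le C\,\big|G(a)-\E_k[G(a)]\big|.$$
We define $\sigma'$ in the same way for the second path.

Let $\zeta=\sigma-v\circ r_{A_s}$ and $\zeta'=\sigma'-v\circ r_{A_s}$, and let $D$ be the variable $\zeta(a)-\zeta'(a')$ minus its mean. By Eqs.~\eqref{couple} and \eqref{mart},
$$T_{k+1}-T_k=D+R_1+R_2,$$
where $R_1$ and $R_2$ are the centered errors made in replacing $(v\circ O,v\circ O')$ by $(\sigma,\sigma')$, and $A$ by $A_s$. For every $y>0$ we have $\P(A\triangle A_s)\le Cy+\bar\ell_k/y$. Therefore
\begin{equation}\label{errors}
|D|+|R_2|\le C,\qquad\E_k[R_1^2]\le Cq_k,\qquad\E_k[R_2^2]\le C\sqrt{q_k}.
\end{equation}
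Since $(|R_1|-1)_+\le R_1^2$, there is a constant $C_0$ such that
\begin{equation}\label{tail}
\E_k\big[(|T_{k+1}-T_k|-C_0)_+\big]\le Cq_k.
\end{equation}

We now study $D$. The function $\zeta$ equals $\sigma(a)-a_1$ on $A_s$ and $\sigma(a)+a_2$ on its complement. Because $f$ is positive, the support of the law of $\zeta(a)$ is the union of the images of two closed convex polygons under these two continuous maps. Both images are intervals containing $\sigma(0)$, so the support is an interval. It is not a single point, because the two maps differ on the common edge of the polygons. By independence, the support of $D$ is a nontrivial interval too.

This holds for every $s\in I$ and all $C$-Lipschitz functions $\sigma,\sigma'$. Adding constants to $\sigma$ and $\sigma'$ does not change $D$. By the Arzel\`a--Ascoli theorem, the variables $D$ obtained in this way form a compact subset of $L^2$. They are centered and uniformly bounded, and by compactness their variances are bounded below. Their supports therefore all contain a fixed interval $[-c_0,c_0]$.

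Fix $\varepsilon\in(0,c_0)$. From now on, constants may depend on $\varepsilon$. The probability of an open set is lower semicontinuous in $D$. Hence there is $\kappa>0$ such that, for all these variables and both signs, $\P(\pm D\in(5\varepsilon/8,7\varepsilon/8))\ge2\kappa$. By Eq.~\eqref{errors} and Chebyshev's inequality, there is $\delta>0$ such that
\begin{equation}\label{move}
q_k\le\delta\quad\Longrightarrow\quad\P_k\big(\pm(T_{k+1}-T_k)\in[\varepsilon/2,\varepsilon]\big)\ge\kappa\quad\text{for both signs}.
\end{equation}
We call step $k$ \emph{regular} if $q_k\le\delta$. By Eq.~\eqref{budget}, the expected number of irregular steps is at most $CB^2$.

\medskip\noindent\emph{Step 4: The two plays meet.}

Let $N=n^{1/9}$, and let $\tau$ be the first $k$ such that $|T_k|\le\varepsilon$, or $|T_k|\ge N$, or $k=m$. Recall that $|T_0|\le2B^2$.

We have $|T_\tau|\le N+CB$. By Eq.~\eqref{move}, each regular step has conditional variance at least $\kappa\varepsilon^2/4$. Since $T$ is a martingale, $\E[\tau]\le C(N+CB)^2+CB^2\le CN^2$, and
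\begin{equation}\label{time}
\P(\tau=m)\le CN^2/m.
\end{equation}

Choose $\Lambda>0$ such that $\kappa e^{\Lambda\varepsilon/2}\ge2$, and let $H_k=e^{-\Lambda|T_k|}\in[0,1]$. At a regular step $k<\tau$, we have $|T_k|>\varepsilon$, and Eq.~\eqref{move} gives $\E_k[H_{k+1}]-H_k\ge H_k$. At an irregular step, $\E_k[H_{k+1}]-H_k\ge-1$. Summing up to $\tau$, we find that the expected sum of $H_k$ over the regular steps $k<\tau$ is at most $1+CB^2$. Consequently,
\begin{equation}\label{visits}
\E\,\#\{k<\tau:|T_k|\le C_0\}\le CB^2.
\end{equation}
The martingale property and Eq.~\eqref{tail} give
$$\E_k|T_{k+1}|-|T_k|\le2\,\E_k\big[(|T_{k+1}-T_k|-|T_k|)_+\big]\le2C_0\one_{\{|T_k|\le C_0\}}+Cq_k.$$
By Eqs.~\eqref{budget} and \eqref{visits}, $\E|T_\tau|\le CB^2$. Hence
\begin{equation}\label{escape}
\P(|T_\tau|\ge N)\le CB^2/N.
\end{equation}

Finally, we stop the submartingale $\eta-\eta'$, which is bounded by $CB$, at time $\tau$. Eqs.~\eqref{lip}, \eqref{time} and \eqref{escape} give
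$$\beta\cdot(Y-Y')\le\E[\eta_\tau-\eta_\tau']\le\varepsilon+CB\Big(\frac{B^2}{N}+\frac{N^2}{m}\Big)\le\varepsilon+C\,\frac{\log^3n}{n^{1/9}}.$$
This proves Proposition~\ref{prop:flat}.\qed

\end{document}
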